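# A SHORT PROOF OF THE KIMURA–YAO THEOREM ON LOWER SEMICONTINUITY OF SOLUTION MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimura and Yao proved that the solution mapping of a parametric generalized quasi vector equilibrium problem is lower semicontinuous. They assume that strict solutions exist, that the strict equilibrium relation is open, that the objective is weakly quasiconcave, and that the constraint mapping is compact-valued, upper semicontinuous and affine in the state, with a lower semicontinuous fixed point mapping. We give a short self-contained proof, valid for any topological parameter space. The same lines prove their statement on the extended problem, once its misprinted hypotheses are corrected.

*Key words and phrases:* Quasi vector equilibrium problem, Solution mapping, Lower semicontinuity, Open mapping.

## 1. Introduction

Let $\mathbb P$ be a topological space, $X$ a nonempty convex subset of a real topological vector space, and $Z$ a real topological vector space. We are given mappings
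$$K:\mathbb P\times X\to 2^X\setminus\{\emptyset\},\qquad F:\mathbb P\times X\times X\to 2^Z\setminus\{\emptyset\},\qquad C:\mathbb P\times X\to 2^Z,$$
where each $C(p,x)$ is a convex cone with nonempty interior, different from $Z$. For $p\in\mathbb P$, the generalized and the extended quasi vector equilibrium problems ask for a point $x\in K(p,x)$ satisfying, respectively,

$$\text{(PGQVEP)}\qquad F(p,x,y)\not\subset-\operatorname{int}C(p,x)\quad\text{for all }y\in K(p,x),$$

$$\text{(PEQVEP)}\qquad F(p,x,y)\cap(-\operatorname{int}C(p,x))=\emptyset\quad\text{for all }y\in K(p,x).$$

Their solution sets are written $\Omega(p)$ and $\Phi(p)$. Replacing $\operatorname{int}$ by $\operatorname{cl}$ gives the sets $\Omega'(p)$ and $\Phi'(p)$ of *strict solutions*. We also put $\mathcal F(p)=\{x\in X:x\in K(p,x)\}$.

Lower semicontinuity when every solution is strict goes back to Anh and Khanh [1]; see also [3, Section 4.2], and [2] for related continuity results. The main theorem of Kimura and Yao [6, Theorem 5.1] needs only one strict solution for each parameter. Its proof moves a solution slightly towards a strict one, as in the classical use of Slater's condition [4], and then uses compactness.

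We keep these two ideas and claim no novelty for them. What we simplify is the argument built on them. We work on the graph of $\mathcal F$, whose projection to $\mathbb P$ is an open mapping, and obtain the required neighborhood of the parameter as the image of one explicit open set. Viewing the equilibrium condition as an abstract relation, as in [5], lets us treat both problems at once. Section 3 contains the proof, and Section 4 gives a corrected form of the resulting continuity theorem.

## 2. Preliminaries

**Definition 2.1.** (Semicontinuity). A set-valued mapping $T$ between topological spaces is *upper semicontinuous* (u.s.c.) if $\{s:T(s)\subset V\}$ is open for every open $V$. It is *lower semicontinuous* (l.s.c.) if $\{s:T(s)\cap V\ne\emptyset\}$ is open for every open $V$. It is *continuous* if it has both properties.

**Definition 2.2.** (Affine mapping, [6]). We call $K(p,\cdot)$ *affine* if, for all $x,x'\in X$ and $t\in[0,1]$,
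$$K(p,(1-t)x+tx')=(1-t)K(p,x)+tK(p,x').$$

To each problem we attach two sets $B\subset A\subset\mathbb P\times X\times X$, and we write $S,S'$ for its solution and strict solution mappings.

| Problem | $(p,x,y)\in A$ | $(p,x,y)\in B$ | $S,\ S'$ |
|---|---|---|---|
| PGQVEP | $F(p,x,y)\not\subset-\operatorname{int}C(p,x)$ | $F(p,x,y)\not\subset-\operatorname{cl}C(p,x)$ | $\Omega,\ \Omega'$ |
| PEQVEP | $F(p,x,y)\cap(-\operatorname{int}C(p,x))=\emptyset$ | $F(p,x,y)\cap(-\operatorname{cl}C(p,x))=\emptyset$ | $\Phi,\ \Phi'$ |

Let $A_p,B_p\subset X\times X$ be the sections at $p$. A point $x\in\mathcal F(p)$ belongs to $S(p)$ exactly when $\{x\}\times K(p,x)\subset A_p$, and to $S'(p)$ exactly when $\{x\}\times K(p,x)\subset B_p$.

**Definition 2.3.** ($C$-weak quasiconcavity, see [6]). We call $F(p,\cdot,\cdot)$ *$C$-weakly quasiconcave* if, for the sets of the first row, $A_p$ is convex and
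$$(1-t)A_p+tB_p\subset B_p\qquad(0<t<1).\tag{1}$$
If this holds for the second row, we call it *$C$-weakly properly quasiconcave*.

The only auxiliary fact we need is standard [7, Section 26], and we include its proof.

**Lemma 2.1.** (Tube lemma). *Let $O$ be open in a product of two topological spaces, and let $\{s\}\times L\subset O$ with $L$ compact. Then $N\times W\subset O$ for some open sets $N\ni s$ and $W\supset L$.*

*Proof.* For open $N\ni s$, let $W_N$ be the largest open set with $N\times W_N\subset O$. These sets cover $L$, and $W_N\cup W_{N'}\subset W_{N\cap N'}$. By compactness, one of them contains $L$. ∎

## 3. Lower Semicontinuity of the Solution Mapping

**Theorem 3.1.** *In the setting of Section 1, suppose that:*

(i) *$\Omega'(p)\ne\emptyset$ for every $p$;*

(ii) *$K$ has compact values;*

(iii) *$K(p,\cdot)$ is affine for every $p$;*

(iv) *$K$ is u.s.c.;*

(v) *$\mathcal F$ is l.s.c.;*

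(vi) *$\{(p,x,y):F(p,x,y)\not\subset-\operatorname{cl}C(p,x)\}$ is open;*

(vii) *$F(p,\cdot,\cdot)$ is $C$-weakly quasiconcave for every $p$.*

*Then $\Omega$ is lower semicontinuous. The same conclusion holds for $\Phi$ under* (ii)–(v) *and the following conditions:*

(i′) *$\Phi'(p)\ne\emptyset$ for every $p$;*

(viii) *$\{(p,x,y):F(p,x,y)\cap(-\operatorname{cl}C(p,x))=\emptyset\}$ is open;*

(ix) *$F(p,\cdot,\cdot)$ is $C$-weakly properly quasiconcave for every $p$.*

*Proof.* In both cases $S'$ has nonempty values, $B$ is open and (1) holds. Let $\Gamma\subset\mathbb P\times X$ be the graph of $\mathcal F$. The projection $\pi:\Gamma\to\mathbb P$ is open by (v), since it maps $\Gamma\cap(Q\times U)$ onto $\{q\in Q:\mathcal F(q)\cap U\neq\emptyset\}$.

Let $V\subset X$ be open and $x\in S(p)\cap V$. Take $x'\in S'(p)$, and take $t\in(0,1)$ so small that $z=(1-t)x+tx'\in V$. By (iii) and (1),
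$$z\in K(p,z)\qquad\text{and}\qquad\{z\}\times K(p,z)\subset(1-t)A_p+tB_p\subset B_p.$$
By (ii) and Lemma 2.1, there are open sets $N\ni(p,z)$ and $W\supset K(p,z)$ with $N\times W\subset B$. The set
$$M=\{(q,u)\in\Gamma\cap N:\ u\in V,\ K(q,u)\subset W\}$$
contains $(p,z)$ and is open in $\Gamma$ by (iv). Every $(q,u)\in M$ has $u\in S(q)\cap V$, because $N\times W\subset A$. Thus $S(q)$ meets $V$ for all $q$ in the open neighborhood $\pi(M)$ of $p$. ∎

**Remark 1.** The assertion on $\Omega$ contains that of [6, Theorem 5.1]. There $\mathbb P$ lies in a topological vector space, and quasiconcavity is required jointly in $(p,x,y)$. Restricting to segments with $p$ fixed gives (vii). Convexity of $X$ is part of Definitions 2.3 and 2.10 of [6].

The proof in [6] distinguishes whether $x$ is strict, selects three neighborhoods for each point of the constraint set, combines finitely many of them with three further neighborhoods, and is then adapted to $\Phi$. The proof above has no case distinction and uses one box $N\times W$. It uses nothing about $F$ or the cones beyond the stated properties of $A$ and $B$.

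**Remark 2.** The assertion on $\Phi$ is misprinted in [6, Theorem 5.1]. It retains (i) in place of (i′). Also, condition (viii) and Definition 2.11 there have "$\ne\emptyset$" in place of "$=\emptyset$". Example 3 shows that both corrections are necessary. Our reading agrees with Propositions 5.2 and 5.4 and Theorems 5.5 and 5.7 of [6]. Definition 2.11 there also translates the cones by an unquantified vector, and we need only the zero translation.

The strict variants [6, Theorems 5.6 and 5.7] follow at once, the second with the same reading of Definition 2.11.

**Corollary 3.1.** *For either problem, assume* (ii)–(v) *and let $B$ be open. Suppose that, for every $p$, the set $S(p)$ has at least two elements and every open segment joining distinct points of $A_p$ lies in $B_p$. Then $S$ is l.s.c.*

*Proof.* The segment condition implies (1), since $B_p\subset A_p$. Together with (iii), it also places the midpoint of two distinct solutions in $S'(p)$. These are the remaining facts used in the proof of Theorem 3.1. ∎

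In all examples, $Z=\mathbb R$ and $C\equiv[0,\infty)$. If $F=\{f\}$, then $A=\{f\ge0\}$ and $B=\{f>0\}$. Hence (vi) and (vii) hold whenever $f$ is continuous and concave, even in the joint form required in [6]. The first two examples show that neither the strict solution nor compactness can be omitted.

**Example 1.** Let $\mathbb P=X=[0,1]$, $K\equiv X$ and $F(p,x,y)=\{-p\}$. Conditions (ii)–(vii) hold, but $\Omega$ is not l.s.c. Indeed, $\Omega(0)=X$ and $\Omega(p)=\emptyset$ for $p>0$.

**Example 2.** Let $\mathbb P=\{(a,b):a^2\le b\le1\}$, $X=(0,2]$, $K\equiv X$ and
$$F((a,b),x,y)=\Big\{x-\frac{a^2}{b+y}\Big\}.$$
This function is continuous and concave, and $2$ is always a strict solution. So (i)–(vii) hold except for (ii). However, $\Omega(0,0)=(0,2]$, while $\Omega(a,a^2)=[1,2]$ for $0<a\le1$. Thus $\Omega$ is not l.s.c.

**Example 3.** Let $\mathbb P=X=[0,1]$, $K\equiv X$ and $F(p,x,y)=[g(p,x),1]$, where $g\le1$. Conditions (ii)–(v) hold and $\Omega'\equiv X$. The printed condition (viii) of [6] says that $\{g\le0\}$ is open. The printed Definition 2.11 holds for every translation if $g$ is quasiconvex. Both choices below therefore satisfy the printed hypotheses.

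(a) Take $g(p,x)=-p$. Our (viii) and (ix) hold too. Yet $\Phi(0)=X$ and $\Phi(p)=\emptyset$ for $p>0$, so correcting only the signs is not enough.

(b) Take $g(p,0)=1$ and $g(p,x)=-p$ for $x>0$. Now (i′) holds too. Yet $\Phi(0)=X$ and $\Phi(p)=\{0\}$ for $p>0$, so correcting only (i) is not enough.

## 4. Continuity of the Solution Mapping

Theorem 6.1 of [6] asserts that $\Omega$ is continuous if, in addition to the hypotheses of Theorem 5.1 there, $X$ is compact and $A$ is closed. This needs a further assumption on $K$.

**Example 4.** Let $\mathbb P=X=[0,1]$ and $F(p,x,y)=\{x-y+\frac12\}$. Put $K(0,x)=X$ and $K(p,x)=\{x\}$ for $p>0$. Then $K$ is u.s.c., has compact convex values and is affine in $x$. Moreover, $\mathcal F\equiv X$ and $1\in\Omega'(p)$ for every $p$. All hypotheses on $\Omega$ in [6, Theorems 4.1 and 6.1] hold, but $\Omega$ is not u.s.c. Indeed, $\Omega(0)=[\frac12,1]$ and $\Omega(p)=X$ for $p>0$.

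**Theorem 4.1.** *For either problem, assume the corresponding hypotheses of Theorem 3.1. Suppose also that $X$ is compact and Hausdorff, $A$ is closed and $K$ is l.s.c. Then $S$ is continuous.*

*Proof.* Only upper semicontinuity remains, and we use the usual closed graph argument. Let $G$ be the graph of $S$ and let $(p,x)\notin G$.

If $x\notin K(p,x)$, choose disjoint open sets $U\ni x$ and $W\supset K(p,x)$. Then $\{(q,u):u\in U,\ K(q,u)\subset W\}$ is an open neighborhood of $(p,x)$ missing $G$.

Otherwise $(p,x,y)\notin A$ for some $y\in K(p,x)$. Choose open sets $N\ni(p,x)$ and $W\ni y$ with $(N\times W)\cap A=\emptyset$. Then $\{s\in N:K(s)\cap W\ne\emptyset\}$ is an open neighborhood of $(p,x)$ missing $G$.

Hence $G$ is closed. Given an open set $V\supset S(p)$, apply Lemma 2.1 to $\{p\}\times(X\setminus V)$ and the complement of $G$. This gives $S(q)\subset V$ for all $q$ near $p$. ∎

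## References

1. L. Q. Anh and P. Q. Khanh, Semicontinuity of the solution set of parametric multivalued vector quasiequilibrium problems, *J. Math. Anal. Appl.*, **294** (2004), 699–711.
2. L. Q. Anh and P. Q. Khanh, Continuity of solution maps of parametric quasiequilibrium problems, *J. Global Optim.*, **46** (2010), 247–259.
3. Y. Han and N.-J. Huang, Lower semicontinuity of solution mappings for parametric fixed point problems with applications, arXiv:1608.03452, 2016.
4. W. W. Hogan, Point-to-set maps in mathematical programming, *SIAM Rev.*, **15** (1973), 591–603.
5. P. Q. Khanh and D. T. Luc, Stability of solutions in parametric variational relation problems, *Set-Valued Anal.*, **16** (2008), 1015–1035.
6. K. Kimura and J.-C. Yao, Sensitivity analysis of solution mappings of parametric generalized quasi vector equilibrium problems, *Taiwanese J. Math.*, **12(9)** (2008), 2233–2268.
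7. J. R. Munkres, *Topology*, 2nd ed., Prentice Hall, 2000.
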